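\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\let\theoremstyle\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DD}{\mathbf{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Worst-Case Trajectory Deviation of Input-Affine Nonlinear Systems: Hidden Concavity Under a Final-Time Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the true worst-case deviation of a nonlinear system from a finite-horizon trajectory. The system is smooth, affine in the uncertain input, and has no feedthrough. The uncertainty consists of causal, time-varying, norm-bounded blocks whose nominal inputs are initially nonzero. Under a first-order condition at the final time, the problem is exactly a finite-dimensional family of concave maximizations. A perturbation within $\epsilon$ of the worst case is then found from polynomially many, in $1/\epsilon$, trajectory linearizations. An alternative second-order condition gives a quasi-polynomial count. Both counts depend on derivative and energy bounds, the horizon, the margins in the assumptions, and the number of uncertain inputs. Neither depends on the state dimension. Deterministic methods need exponentially many linearizations, in a power of $1/\epsilon$, if both conditions are dropped or if the uncertainty is memoryless. The conditions are verified for a two-link robot arm.
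\end{abstract}

\section{Introduction}

This paper asks how far uncertainty can push a nonlinear system from a planned trajectory. Seiler and Venkataraman \cite{sv23} pose this question and answer it with two approximations. They linearize along the nominal trajectory, and they bound the resulting linear time-varying (LTV) problem using integral quadratic constraints (IQCs) \cite{mr97} with constant multipliers. For the nonlinear system, the result is in general neither an upper nor a lower bound.

Both approximations are removed here for the following class. The system is smooth, affine in the uncertain input, and has no feedthrough. The uncertainty has causal, time-varying, norm-bounded blocks, which need not be small. The nominal input to each block is nonzero at the initial time. Finally, each block must be able to increase the cost at the final time, either to first order (Condition (T)) or to second order (Condition (C)).

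The first contribution is an exact reduction. A block with memory can save energy and spend it later. The marginal value of its energy is therefore nonincreasing in time, and a condition at the final time bounds this value from below over the whole horizon (Section~\ref{sec:wc}). This bound makes the Lagrangian concave once a few averages of the uncertain input are fixed. Under (T), the worst-case cost equals a maximum over $k$ real parameters of the value of a convex problem, with $k$ independent of the state dimension (Theorem~\ref{thm:red}). Under (C), the same holds to accuracy $\epsilon$ with $k=O(\log^2(1/\epsilon))$.

The second contribution is an algorithm that returns a perturbation within $\epsilon$ of the global worst case (Theorem~\ref{thm:alg}). It uses $\epsilon^{-O(1)}$ linearizations under (T) and $\exp(O(\log^3(1/\epsilon)))$ under (C). The implied constants are those of Section~\ref{sec:assume}. Without either condition, a deterministic method needs $2^{\Omega(\epsilon^{-1/4})}$ linearizations. The same lower bound holds under (C) if the uncertainty is memoryless (Theorem~\ref{thm:lower}). Thus the memory of the uncertainty is what makes the problem tractable. The robot arm of \cite{sv23} is treated in Section~\ref{sec:ex}.

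Finite-horizon IQC bounds for LTV systems appear in \cite{seiler19}, and time-varying multipliers in \cite{fry21}. For nonlinear systems, upper bounds come from polynomial dissipation inequalities \cite{yin20,junnarkar26} or bounds on the linearization error \cite{fang26}, and lower bounds from power iterations \cite{tierno97}. Grid-based Hamilton--Jacobi methods \cite{mitchell05} converge, at a cost exponential in the state dimension. The closest complexity result is that of Houska and Chachuat \cite{hc19} on global optimization in Hilbert space. Their run time is exponential in a power of $1/\epsilon$ for inputs with finitely many bounded derivatives, and quasi-polynomial when all derivatives are uniformly bounded. The admissible inputs here are only square integrable.

Several ingredients are classical. Eliminating all but finitely many modes is the saddle point reduction of \cite{az80}. Gridding the few nonconvex directions follows \cite{vavasis92}. Estimating second variations through the integral of the input goes back to \cite{goh66}. The new step is to derive the required multiplier bounds, for a continuum of nonconvex constraints, from causality and conditions at the two ends of the horizon.

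\textbf{Notation:} $|\cdot|$ is the Euclidean norm, or the induced norm of a linear or multilinear map. The $\mathcal{L}_2$ norms on $[0,T]$ and $[0,t]$ are $\|\cdot\|$ and $\|\cdot\|_t$, and $\ip{\cdot}{\cdot}$ is the inner product on $[0,T]$. A subscript $x$ denotes a derivative with respect to the state. Throughout, $\tau:=T-t$ is the time to go.

\section{Problem Formulation}

\subsection{Uncertain Nonlinear System}

The nominal input is fixed and absorbed into the time dependence. The system is
\begin{equation}\label{eq:plant}
\dot x=f(x,t)+G(x,t)w,\qquad v_i=g_i(x,t),\qquad e=g_e(x,t),\qquad x(0)=\bar x_0 .
\end{equation}
Here $x(t)\in\R^{n_x}$, $w(t)=(w_1,\dots,w_m)\in\R^{n_w}$, and $G=[G_1\ \cdots\ G_m]$ is partitioned accordingly. The nominal signals $(\bar x,\bar v,\bar e)$ correspond to $w=0$.

The loop is closed by $w_i=\Delta_iv_i$. The set $\DD$ consists of all $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_m)$ whose blocks are linear, causal contractions on $\mathcal{L}_2[0,T]$. Uncertainty levels are absorbed into the $g_i$. An input $w$ is \emph{admissible} if it is produced by some $\Delta\in\DD$.

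\subsection{Performance Metric}

Fix an integer $r\ge0$ and let $\omega_r$ be the measure on $[0,T]$ with $\omega_r([t,T])=\tau^r$. Thus $\omega_0$ is a unit mass at $T$ and $\omega_1$ is Lebesgue measure. The cost and its worst-case value are
\begin{equation}
J(w):=\int q(x(t),t)\,\omega_r(dt),\qquad J^*:=\sup\{J(w): w\text{ admissible}\}.
\end{equation}
Two choices are of particular interest.
\begin{itemize}
\item \emph{$\mathcal{L}_2$ deviation.} Take $r=1$ and $q=|g_e-\bar e|^2$. Then $\sqrt{J^*}=\sup_\Delta\|e-\bar e\|$, which is the objective of \cite{sv23} before linearization.
\item \emph{Final-time deviation.} Let $e$ be scalar, and suppose its first $r$ time derivatives do not involve $w$. Take $q=\pm e^{(r)}/r!$. By Taylor's formula, $J=\pm e(T)$ up to a known constant.
\end{itemize}

\subsection{Assumptions}\label{sec:assume}

Let $L,R>0$ and $0<\alpha\le T$, and set $\B:=\{w:\|w\|\le R\}$.
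\begin{itemize}
\item[(A1)] For each $\Delta\in\DD$ the loop has a unique solution on $[0,T]$, and $\|w\|\le R-1$. For each $w\in\B$ the solution of \eqref{eq:plant} exists and stays in an open convex set $\X$. On $\X\times[0,T]$, the maps $f,G,g_i,q$ and their first two state derivatives are continuous and bounded by $L$. The maps $G,G_x,g_i,q_x$ are $L$-Lipschitz in $t$.
\item[(A2)] $|\bar v_i(0)|\ge\alpha$ for each $i$.
\end{itemize}
In addition, one of the following final-time conditions is used.
\begin{itemize}
\item[(T)] \emph{Transversality.} Every admissible $w$ with $J(w)\ge J^*-\alpha$ satisfies $|q_xG_i|\ge\alpha$ at $(x(T),T)$ for each $i$. If $r\ge2$, it also satisfies $|v_i(T)|\ge\alpha$.
\item[(C)] \emph{Convexity.} Here $r=1$. For each $i$ there is a constant unit vector $\eta_i$ such that $b:=G_i\eta_i$ satisfies $q_{xx}[b,b]+q_xb_xb\ge\alpha$ on $\X\times[T-\alpha,T]$.
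\end{itemize}
For the final-time deviation, the first inequality in (T) is a relative degree condition. For the $\mathcal{L}_2$ deviation, it says that nearly worst trajectories end with an error that each block can move directly. Condition (C) does not refer to the worst case. It holds, for example, if $e$ is the state of a mechanical system and $w$ is a force or torque error.

The symbols $C$, $c$ and $O(\cdot)$ denote positive constants that depend only on $(L,R,T,\alpha,n_w,r)$, unless stated otherwise. They may change from line to line. They never depend on $n_x$.

\section{Worst-Case Cost}\label{sec:wc}

\subsection{IQCs with Nonincreasing Multipliers}

Define the unused energy of block $i$ by $s_i(t):=\|v_i\|_t^2-\|w_i\|_t^2$. By Lemma~\ref{lem:causal} in the Appendix, $w\in\B$ is admissible if and only if $s_i(t)\ge0$ for all $i$ and $t$. Causal nonlinear blocks of gain at most one obey the same inequalities, so allowing them does not change $J^*$.

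For a bounded, nonincreasing $\lambda\ge0$, let $t_\zeta(\lambda)$ be the length of the interval $\{t:\lambda(t)>\zeta\}$. If $s$ is absolutely continuous and $s(0)=0$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\int_0^T\lambda\dot s\,dt=\int_0^\infty s(t_\zeta(\lambda))\,d\zeta .
\end{equation}
This is nonnegative when $s\ge0$, so each such $\lambda$ defines an IQC. The multipliers will be confined between
\begin{equation}
\sigma(t):=\begin{cases}\sigma_0\tau^r&\text{under (T)}\\ \sigma_0\tau^2&\text{under (C)}\end{cases}
\qquad\text{and}\qquad \Lambda(t):=\Lambda_0\tau^{\max(r-1,0)},
\end{equation}
where $\sigma_0,\Lambda_0>0$. Let $\K$ be the set of nonincreasing functions with $\sigma\le\lambda\le\Lambda$. It is convex and weak-$*$ compact in $\mathcal{L}_\infty$. For $w\in\B$ define
\begin{equation}\label{eq:H}
H(w,\lambda):=J(w)+\sum_{i=1}^m\int_0^T\lambda_i\left(|v_i|^2-|w_i|^2\right)dt,
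\qquad F(w):=\min_{\lambda\in\K^m}H(w,\lambda).
\end{equation}
Admissible inputs satisfy $F\ge J$, so $\max_\B F\ge J^*$.

The minimum in \eqref{eq:H} is explicit. By \eqref{eq:layer}, a minimizer is given by
\begin{equation}\label{eq:argmin}
t_\zeta(\lambda_i)=\text{the last minimizer of $s_i$ on }[t_\zeta(\sigma),t_\zeta(\Lambda)].
\end{equation}
Both endpoints move left as $\zeta$ grows, and so does the last minimizer. Hence \eqref{eq:argmin} defines an element of $\K$.

In effect, $F$ lets each block buy energy at price $\Lambda$ and sell it at price $\sigma$. The next two subsections show that these options give little or no advantage.

\subsection{Optimal Multipliers}

Write $H=S-\sum_i\int\lambda_i|w_i|^2$, where $S:=J+\sum_i\int\lambda_i|v_i|^2$. Let $\Phi$ be the transition matrix of the linearization along the trajectory generated by $w$. The gradient $y:=\nabla_wS$ is
\begin{equation}\label{eq:y}
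y(t)=G(x(t),t)^\top\int_{[t,T]}\Phi(t',t)^\top\Big[q_x^\top\,\omega_r(dt')+2\sum_i\lambda_i\,g_{i,x}^\top v_i\,dt'\Big].
\end{equation}
Also define $V(t):=\big(\sum_i\int_t^T\lambda_i^2|v_i|^2\big)^{1/2}$.

We use Sion's theorem \cite{sion58} in the following form. Let a function on a product of convex sets be continuous and affine in a variable with compact range, and continuous and concave in the other. Then minimization in the first variable commutes with the supremum in the second.

\begin{lem}\label{lem:mult}
Assume (A1), (A2), and either (T) or (C). There are constants $\bar\sigma,\bar\Lambda>0$ such that the following holds for $\sigma_0\le\bar\sigma$ and $\Lambda_0\ge\bar\Lambda$. The function $F$ attains its maximum on $\B$. Each maximizer $w$ is admissible and satisfies $J(w)\ge J^*-C\sigma_0$. Moreover, there is $\lambda\in\K^m$ with $H(w,\lambda)=F(w)$ and
\begin{equation}\label{eq:kkt}
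y_i=2\lambda_iw_i,\qquad V(t)\le C\tau^{r+1/2},\qquad
y(t)=\tau^r\left[(q_xG)^\top(x(T),T)+O(\sqrt\tau)\right].
\end{equation}
The constants do not depend on $\sigma_0$ or $\Lambda_0$.
\end{lem}

\begin{proof}
Choose the thresholds so that $\sigma\le\tau^r$ and $2\sigma\le\Lambda$. They are restricted further below.

\emph{Step 1: Stationarity.} By Lemma~\ref{lem:var}, weak convergence of inputs in $\B$ implies uniform convergence of states. Each $H(\cdot,\lambda)$ is therefore weakly upper semicontinuous, and so is $F$. Thus a maximizer $w$ exists. Taking every multiplier equal to $\sigma$ gives $J^*\le F(w)\le J(w)+C\sigma_0$.

For a sufficiently large $K$, the function
\[
\underline H(w',\lambda):=H(w,\lambda)+\ip{\nabla_wH(w,\lambda)}{w'-w}-K\|w'-w\|^2
\]
is at most $H(w',\lambda)$ on $\B\times\K^m$. Sion's theorem gives $\lambda\in\K^m$ with $\underline H(w',\lambda)\le F(w)$ for all $w'\in\B$. Setting $w'=w$ shows that $H(w,\lambda)=F(w)$, and hence that $w$ maximizes $\underline H(\cdot,\lambda)$ on $\B$. Therefore $y_i=2(\lambda_i+\rho)w_i$ for some $\rho\ge0$, with $\rho=0$ if $\|w\|<R$. In particular $2\lambda_i|w_i|\le|y_i|$. The minimality of $\lambda$ reads
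\begin{equation}\label{eq:vi}
\int_0^T(\mu-\lambda_i)\dot s_i\,dt\ge0\qquad\text{for all }\mu\in\K .
\end{equation}

\emph{Step 2: The gradient.} The function $\mu=\lambda_i-\varepsilon(\lambda_i^2-\sigma^2)1_{[t,T]}$ lies in $\K$ for small $\varepsilon>0$. Thus $\int_t^T(\lambda_i^2-\sigma^2)\dot s_i\le0$, and summing over $i$ gives
\[
V(t)^2\le\tfrac14\int_t^T|y|^2+C\tau^{2r+1}.
\]
On $[t,T]$, Lemma~\ref{lem:var} gives $\Phi=I+O(\sqrt\tau)$, while $G$ and $q_x$ vary by $O(\sqrt\tau)$. The first term of \eqref{eq:y} therefore has the form stated in \eqref{eq:kkt}. The second term is at most $C\sqrt\tau\,V(t)$. Hence $V(t)^2\le C\tau^{2r+1}+C\int_t^TV^2$. Gr\"onwall's inequality gives the bound on $V$, and the formula for $y$ follows.

\emph{Step 3: An upper bound on $\lambda$.} By (A2) and Lemma~\ref{lem:var}, $|v_i|\ge\alpha/2$ on $[0,t_*]$ for a constant $t_*>0$. Monotonicity gives $\lambda_i(t_*)^2t_*\alpha^2/4\le V(0)^2$. We can thus fix a constant $M$ that exceeds $\lambda_i(t_*)$, $\sigma(0)$ and $\sup|y|/\alpha$. The set $\{\lambda_i>M\}$ lies in $[0,t_*]$. On this set $|w_i|<\alpha/2$, so $\dot s_i>0$. Taking $\mu=\min(\lambda_i,M)$ in \eqref{eq:vi} shows that the set is null.

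\emph{Step 4: Admissibility.} Let $t<T$ and suppose $\lambda_i\le\Lambda/2$ on $[0,t]$. Taking $\mu=\lambda_i+\frac12\Lambda(t)1_{[0,t]}$ in \eqref{eq:vi} gives $s_i(t)\ge0$. If $r\le1$ and $\Lambda_0\ge2M$, this applies to every $t<T$.

If $r\ge2$, it applies for $t\le T-\tau_1$, where $\tau_1:=(2M/\Lambda_0)^{1/(r-1)}$. The input $w1_{[0,T-\tau_1]}$ is then admissible, and its state is within $C\sqrt{\tau_1}$ of $x$. Its cost is at least $J^*-C\sigma_0-C\sqrt{\tau_1}$, so (T) applies to it for suitable thresholds. It follows that $|v_i|\ge\alpha/2$ along $x$ on $[T-2\tau_2,T]$, for a constant $\tau_2>0$. For $\tau\le\tau_2$ this gives
\[
\lambda_i(t)^2\,\tau\alpha^2/4\le V(t-\tau)^2\le C\tau^{2r+1}.
\]
Together with Step 3, $\lambda_i\le C\tau^r$ on the whole horizon. Thus $\lambda_i\le\Lambda/2$ once $\bar\Lambda$ is large.

In both cases $w$ is admissible. Then $\|w\|<R$ by (A1), and $\rho=0$.
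\end{proof}

\subsection{Conditions for Exactness}

\begin{thm}\label{thm:T}
Assume (A1), (A2) and (T). If $\sigma_0\le c$ and $\Lambda_0\ge\bar\Lambda$, then $\max_\B F=J^*$. The maximizers of $F$ are exactly the worst-case admissible inputs.
\end{thm}

\begin{proof}
Take $(w,\lambda)$ from Lemma~\ref{lem:mult}. For small $\sigma_0$, Condition (T) applies to $w$. By \eqref{eq:kkt}, $|y_i|\ge\alpha\tau^r/2$ on $[T-\tau_3,T]$ for a constant $\tau_3>0$. Since $y_i=2\lambda_iw_i$ and $\|w\|\le R$, monotonicity gives $\lambda_i(T-\tau_3)\ge c$.

For small $\sigma_0$, the set $\{\lambda_i<2\sigma\}$ is therefore contained in $[T-\tau_3,T]$. On this set $|w_i|\ge\alpha/(8\sigma_0)>L\ge|v_i|$, so $\dot s_i<0$. Taking $\mu=\max(\lambda_i,2\sigma)$ in \eqref{eq:vi} shows that the set is null. Hence $\lambda/2\in\K^m$, and
\[
F(w)\le H(w,\lambda/2)=\tfrac12\big(J(w)+F(w)\big).
\]
Thus $J^*\le F(w)\le J(w)\le J^*$. Conversely, any worst-case admissible input has $F\ge J^*$.
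\end{proof}

Under (C) the gradient $y$ may be arbitrarily small near the final time, and first-order conditions no longer suffice. The next proof uses a finite rearrangement of the input energy.

\begin{thm}\label{thm:C}
Assume (A1), (A2) and (C). If $\sigma_0\le c$ and $\Lambda_0\ge\bar\Lambda$, then
\[
J^*\le\max_\B F\le J^*+Ce^{-c/\sigma_0}.
\]
\end{thm}

\begin{proof}
Take $(w,\lambda)$ from Lemma~\ref{lem:mult}.

\emph{Step 1: The energy that is sold.} Let $z_j(t):=\min_{[t,T]}s_j$. This function is nondecreasing, and $z_j(0)=0$. It is Lipschitz because $\dot s_j\le L^2$. Introduce an extra scalar channel $o_j:=\sqrt{\dot z_j}$ and set $\tilde w_j:=(w_j,o_j)$. Then $\|\tilde w_j\|_t\le\|v_j\|_t$ for all $t$.

Since $\Lambda$ is constant, \eqref{eq:layer} and \eqref{eq:argmin} give $\int\lambda_j\dot s_j=\int\sigma o_j^2$. The difference of the two sides is the sum of $\int\lambda_j(|v_j|^2-|\tilde w_j|^2)$ and $\int(\lambda_j-\sigma)o_j^2$. Both are nonnegative, so
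\begin{equation}\label{eq:comp}
F(w)=J(w)+\sum_j\int\sigma o_j^2,\qquad \int\lambda_j\left(|v_j|^2-|\tilde w_j|^2\right)=0,\qquad \lambda_jo_j=\sigma o_j .
\end{equation}

Let $\ell_0\le\alpha$ be a small constant and $N\ge1$ an integer, both fixed below. Set $\gamma:=R^2/(2^N-1)$. Partition $[0,T)$ at the points $T-2^{-j}\ell_0$, $j\ge0$. We claim that $\int_Io_i^2\le\gamma$ for each block $i$ and each interval $I$ of the partition.

Suppose not. Let $t_0=T-\ell$ be the right endpoint of $I$, and choose $I'\subset I\cap\{o_i>0\}$ with $\int_{I'}o_i^2=\gamma$. By \eqref{eq:comp} and monotonicity,
\begin{equation}\label{eq:cheap}
\lambda_i\le\bar\lambda:=\sup_I\sigma\le(2T/\ell_0)^2\sigma_0\ell^2\qquad\text{a.e. on }I'\cup[t_0,T].
\end{equation}

\emph{Step 2: A competing perturbation.} Put $\delta:=\ell/(2N)$, $t_n:=t_0+n\delta$, and
\[
E_n:=\gamma+\int_{t_0}^{t_n}(\eta_i^\top w_i)^2\,dt .
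\]
Since $E_N\le2^NE_0$, there is a first $n<N$ with $E_{n+1}\le2E_n$. Set $E:=E_n$, $\kappa:=\sqrt{E\delta}$, and
\[
\phi:=-(\eta_i^\top w_i)1_{[t_0,t_{n+1}]}\pm\sqrt{E/\delta}\;1_{[t_n,t_{n+1}]}.
\]
Choose the sign so that $|\int\phi|\ge\kappa$. We have $\|\phi\|\le3\sqrt E$. The choice of $n$ gives $E_{j+1}\le2^{j+1-n}E$ for $j\le n$. Applying Cauchy--Schwarz on each piece then gives $\int|\phi|\le6\kappa$.

Let $d_i:=(\phi\eta_i,\,-o_i1_{I'})$ and $d_j:=0$ for $j\ne i$. Adding $d_i$ to $\tilde w_i$ removes energy $E$ before $t_n$ and adds at most $E$ afterward. Lemma~\ref{lem:causal} therefore gives causal contractions $\tilde\Delta_j$ with $\tilde\Delta_jv_j=\tilde w_j+d_j$. Dropping their extra channels gives some $\Delta\in\DD$.

Let $(w',v')$ be the closed-loop signals for $\Delta$. Set $\nu:=v'-v$ and $(w_j',o_j'):=\tilde\Delta_jv_j'$. By Lemma~\ref{lem:causal}, $\nu$ vanishes on $[0,t_0]$ and $|\nu|\le C\kappa$. Hence $u:=w'-w$ is supported in $[t_0,T]$. It consists of $\phi\eta_i$ in block $i$, plus the term $\Delta\nu$, which satisfies $\int|\Delta\nu|\le C\ell\kappa$.

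\emph{Step 3: The first-order loss.} Let $\hat S$ be the function obtained from $S$ by replacing $|g_j|^2$ with $2v_j^\top g_j$, where $v_j$ is held fixed. Its gradient at $w$ is still $y$. Taylor's theorem gives
\[
J(w')-J(w)=\mathcal R+2\sum_j\big[\ip{\lambda_jw_j}{u_j}-\ip{\lambda_jv_j}{\nu_j}\big],
\]
where $\mathcal R=\frac12D^2\hat S[u,u]$ at some input between $w$ and $w'$. By \eqref{eq:layer}, $F(w')\ge J(w')+\sum_j\int\sigma(o_j')^2$. By \eqref{eq:comp}, $\sigma((o_j')^2-o_j^2)\ge2\lambda_jo_j(o_j'-o_j)$. Combining these facts yields
\begin{equation}\label{eq:gain}
F(w')-F(w)\ge\mathcal R+2\sum_j\big[\ip{\lambda_jd_j}{\tilde w_j-\tilde\Delta_j\nu_j}-Q_j(v_j,\nu_j)\big],
\end{equation}
where $Q_j(p,p'):=\ip{\lambda_jp}{p'}-\ip{\lambda_j\tilde\Delta_jp}{\tilde\Delta_jp'}$. Each $Q_j$ is positive semidefinite by \eqref{eq:layer}.

For $j\ne i$, \eqref{eq:comp} gives $Q_j(v_j,v_j)=0$, so the bracket in \eqref{eq:gain} vanishes. For $j=i$, \eqref{eq:comp} and \eqref{eq:cheap} give $Q_i(v_i,v_i)\le2\bar\lambda E$ and $Q_i(\nu_i,\nu_i)\le C\bar\lambda E$. The inner product is also $O(\bar\lambda E)$, because the part of $\tilde w_i$ that meets $d_i$ has energy at most $2E$. By Cauchy--Schwarz,
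\begin{equation}\label{eq:loss}
F(w')-F(w)\ge\mathcal R-C\bar\lambda E .
\end{equation}

\emph{Step 4: The second-order gain.} Let $\Xi(t):=\int_0^t\phi$ and $b:=G_i\eta_i$. On $[t_0,T]$ the transition matrix is $I+O(\sqrt\ell)$, and $b$ and $b_x$ vary by $O(\sqrt\ell)$. The variational equations \eqref{eq:vareq} and the identity $2\int_0^t\Xi\phi=\Xi(t)^2$ give
\[
x_1=b\,\Xi+O(\sqrt\ell\,\kappa),\qquad x_2=b_xb\,\Xi^2+O(\sqrt\ell\,\kappa^2).
\]
The multiplier terms contribute at most $C\kappa^2\sqrt\ell\,V(t_0)\le C\ell^2\kappa^2$ to $D^2\hat S[u,u]$. Therefore
\[
2\mathcal R=\int_{t_0}^T\big(q_{xx}[b,b]+q_xb_xb\big)\Xi^2\,dt+O(\ell^{3/2}\kappa^2).
\]
We have $|\Xi|\ge\kappa$ on $[T-\ell/2,T]$. By (C), $\mathcal R\ge\alpha\ell\kappa^2/8$ if $\ell_0$ is small enough. This fixes $\ell_0$.

Now \eqref{eq:cheap} gives $\bar\lambda E\le C\sigma_0N\ell\kappa^2$. Take $N=\lfloor c/\sigma_0\rfloor$ with $c$ small. Then \eqref{eq:loss} gives $F(w')>F(w)$, a contradiction, and the claim is proved. Summing the claim over the partition gives $\int\sigma o_j^2\le C\sigma_0\gamma$. The theorem follows from \eqref{eq:comp} and $J(w)\le J^*$.
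\end{proof}

\section{Computational Algorithm}

From now on fix $\Lambda_0:=2\bar\Lambda$ and $0<\epsilon\le1/2$. Under (T), let $\sigma_0$ be a small constant. Under (C), let $\sigma_0:=c/\log(1/\epsilon)$. These values are chosen so that Theorem~\ref{thm:T} or \ref{thm:C} applies, with error at most $\epsilon$, both to $(\sigma,\Lambda)$ and to $(2\sigma,\Lambda/2)$.

\subsection{Finite-Dimensional Optimization}

Define cells $I_j:=[t_{j-1},t_j]$, $j=1,\dots,N$, from a mesh parameter $h\le1/2$.
\begin{itemize}
\item Under (T), use the uniform mesh $t_j=jhT$ with $h=1/N$.
\item Under (C), use the geometric mesh $t_j=T-T(1-h)^j$. Stop at the first $N$ with $T-t_N\le c\epsilon$.
\end{itemize}
Let $k:=Nn_w$. For $a=(a_1,\dots,a_N)\in\R^k$ with $|a|\le R$, define
\[
W(a):=\Big\{w\in\B:\ (t_j-t_{j-1})^{-1/2}\int_{I_j}w=a_j\text{ for all }j,\quad w=0\text{ on }(t_N,T]\Big\}.
\]
This is a ball in an infinite-dimensional affine subspace. The mesh fixes averages of $w$, but it does not discretize the signals or the constraints.

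\begin{thm}\label{thm:red}
Assume (A1), (A2), and either (T) or (C). The mesh can be chosen so that $H(\cdot,\lambda)$ is strictly concave on $W(a)$ for every $a$ and every $\lambda\in\K^m$. Under (T) this is achieved with $k\le C$, and
\begin{equation}\label{eq:main}
J^*=\max_{a\in\R^k,\,|a|\le R}\ \min_{\lambda\in\K^m}\ \max_{w\in W(a)}H(w,\lambda).
\end{equation}
Under (C) it is achieved with $k\le C\log^2(1/\epsilon)$, and the two sides of \eqref{eq:main} differ by at most $\epsilon$.
\end{thm}

\begin{proof}
Let $u$ be a difference of two elements of $W(a)$. Its integral $\xi$ vanishes at every node. The measure $\varpi:=\omega_r+\Lambda\,dt$ satisfies $\varpi([t,T])\le C\tau^r$, and the chain rule gives
\begin{equation}\label{eq:hess}
|D^2S[u,u]|\le C\int\left(|x_1|^2+|x_2|\right)d\varpi .
\end{equation}
On either mesh $|\xi(t)|\le\sqrt{hT}\,\|u\|_t$, so Lemma~\ref{lem:var} yields
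\begin{equation}\label{eq:small}
|x_1(t)|^2+|x_2(t)|\le C\sqrt h\,\|u\|_t^2 .
\end{equation}

Under (T), insert \eqref{eq:small} in \eqref{eq:hess} and use Fubini's theorem. The result is $|D^2S[u,u]|\le C\sqrt h\int\tau^r|u|^2$. This is at most $\int\sigma|u|^2$ for a small constant $h$.

Under (C), each cell has length at most $2h\tau$ at each of its points. Thus $\|\xi\|\le2h\|\tau u\|$. Lemma~\ref{lem:var} gives $\|x_1\|\le Ch\|\tau u\|$ and $\tau|x_1|\le C\|\tau u\|$. It also gives
\[
\int_0^T|x_2|\le C\int_0^T\tau\left(|x_1||u|+(1+|w|)|x_1|^2\right)\le C\|x_1\|\,\|\tau u\| .
\]
Hence $|D^2S[u,u]|\le Ch\|\tau u\|^2$. This is at most $\int\sigma|u|^2$ for $h=c\sigma_0$, and then $N\le C\log^2(1/\epsilon)$.

In both cases $D^2H[u,u]\le-\int\sigma|u|^2$, which proves strict concavity. By Sion's theorem, the right side of \eqref{eq:main} is the maximum of $F$ over the union of the sets $W(a)$. Under (T) this union is $\B$, and Theorem~\ref{thm:T} applies. Under (C), Theorem~\ref{thm:C} gives the upper bound. For the lower bound, set an admissible input to zero after $t_N$. It remains admissible, and its cost changes by at most $C(T-t_N)\le\epsilon$.
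\end{proof}

Equation~\eqref{eq:main} is a lossless S-procedure for the nonlinear system. For comparison, take an LTV system and the $\mathcal{L}_2$ deviation, let $w$ be unrestricted, and use constant multipliers. The inner maximization is then the linear quadratic problem solved by a Riccati equation in \cite{sv23}.

For the final-time deviation and small uncertainty, the outer search disappears. The next result is in the spirit of Polyak's convexity principle for small balls \cite{polyak01}.

\begin{cor}\label{cor:small}
Let $g_i=\beta\hat g_i$, where $f,G,\hat g_i,q$ have the smoothness in (A1) near the nominal trajectory. Suppose, for each $i$, that $\hat g_i\ne0$ at $(\bar x(0),0)$ and $q_xG_i\ne0$ at $(\bar x(T),T)$. If $r\ge2$, suppose also that $\hat g_i\ne0$ at $(\bar x(T),T)$. Then there is $\hat R$ such that, for all small $\beta>0$,
\[
J^*=\min_\lambda\ \max_{\|w\|\le\beta\hat R}H(w,\lambda).
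\]
The minimum is over bounded, nonnegative, nonincreasing multipliers. The inner problem is concave at some minimizer.
\end{cor}

\begin{proof}
Substitute $x=\bar x+\beta\hat x$ and $w=\beta\hat w$, and replace $J$ by $(J-J(0))/\beta$. Take $\hat R:=1+\sqrt{mT}\max_i\sup|\hat g_i|$. By Gr\"onwall's inequality, $\hat x$ is bounded uniformly for $\|\hat w\|\le\hat R$ and small $\beta$. The rescaled system thus satisfies (A1), (A2) and (T) with constants independent of $\beta$.

In the new coordinates, $f_{xx}$, $q_{xx}$, and the state derivatives of $G$ and $\hat g_i$ are $O(\beta)$. Equation~\eqref{eq:vareq} then gives $|D^2S[u,u]|\le C\beta\int\tau^r|u|^2$ for every $u$. So $H(\cdot,\lambda)$ is concave on the whole ball for $\lambda\in\K^m$. Theorem~\ref{thm:T} and Sion's theorem give equality with the minimum taken over $\K^m$. By \eqref{eq:layer}, no other nonincreasing multiplier gives a smaller value.
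\end{proof}

\subsection{Solution Via Supergradients}

A \emph{linearization} is one simulation of \eqref{eq:plant} with a chosen input, together with the values and Jacobians of the data along the trajectory. Integration is treated as exact.

One linearization determines $F(w)$ and a minimizer $\lambda$ through \eqref{eq:argmin}. One backward linear integration then gives $y$ in \eqref{eq:y}. By Theorem~\ref{thm:red},
\begin{equation}\label{eq:super}
F(w')\le H(w',\lambda)\le F(w)+\ip{\nabla_wH(w,\lambda)}{w'-w}\qquad\text{for }w,w'\in W(a).
\end{equation}
The projection onto $W(a)$ is explicit. This leads to Algorithm~\ref{alg}.

\begin{algorithm}
\linespread{1}\selectfont
\caption{Worst-Case Search}\label{alg}
\begin{algorithmic}[1]
\For{each $a$ with $|a|\le R$ in the lattice $(c\epsilon/\sqrt k)\mathbb{Z}^k$}
\State Initialize $w$ at the center of $W(a)$.
\For{$\lceil C\epsilon^{-2}\rceil$ steps}
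\State Linearize along $w$. Compute $\lambda$, $F(w)$ and $y$.
\State Add $c\epsilon\,(y_i-2\lambda_iw_i)$ to each $w_i$ and project onto $W(a)$.
\EndFor
\EndFor
\State \textbf{Return} the iterate with the largest value of $F$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Assume (A1), (A2), and either (T) or (C). For $0<\epsilon\le1/2$, a perturbation $\Delta\in\DD$ with cost at least $J^*-\epsilon$ can be constructed from at most $\epsilon^{-C}$ linearizations under (T), and at most $\exp(C\log^3(1/\epsilon))$ under (C).
\end{thm}

\begin{proof}
The gradient of $H$ is bounded by $C$ on $\B\times\K^m$, so $F$ is $C$-Lipschitz. By Theorem~\ref{thm:red}, some $W(a)$ contains an input with $F\ge J^*-\epsilon$. Round the entries of $a$ toward zero to the lattice, and shift this input by the corresponding piecewise constant signal. Its norm does not increase. The result $w^\circ$ lies in a set visited by the algorithm, and $F(w^\circ)\ge J^*-2\epsilon$.

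By \eqref{eq:super}, a step of size $\eta=c\epsilon$ on this set satisfies
\[
\|w^+-w^\circ\|^2\le\|w-w^\circ\|^2-2\eta\big(F(w^\circ)-F(w)\big)+C\eta^2 .
\]
Summing over the steps shows that the returned input has $F(w)\ge J^*-3\epsilon$. The number of linearizations is at most $C\epsilon^{-2}(C\sqrt k/\epsilon)^k$.

It remains to convert $w$ to a perturbation. Let $\lambda'$ minimize $H(w,\cdot)$ over the nonincreasing multipliers between $2\sigma$ and $\Lambda/2$. The choice of parameters gives $H(w,\lambda')\le J^*+\epsilon$. Test $F(w)$ first with $\lambda'/2$, and then with $\lambda'$ increased by $\frac12\Lambda(t)1_{[0,t]}$ in block $i$. This gives
\[
J(w)\ge J^*-7\epsilon,\qquad \Lambda(t)s_i(t)\ge-8\epsilon .
\]
With $\delta:=\epsilon^{1/(r+1)}$, it follows that $s_i\ge-C\delta$ for $t\le T-\delta$.

Form $\hat w$ from $w$ by deleting the first $C\delta$ of energy in each block, and everything after $T-\delta$. Then $\|\hat w_i\|_t\le\|v_i\|_t$ and $\int|\hat w-w|\le C\sqrt\delta$. Lemma~\ref{lem:causal} constructs $\Delta\in\DD$ with cost at least $J^*-C\sqrt\delta$. Running the algorithm with $c\epsilon^{2r+2}$ in place of $\epsilon$ proves the theorem.
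\end{proof}

\begin{cor}\label{cor:one}
If $m=1$ and $r\le1$, Theorem~\ref{thm:alg} holds without (A2).
\end{cor}

\begin{proof}
Append a constant entry $\alpha':=c\epsilon$ to $v$. Consider an input in $\B$ that satisfies the enlarged energy constraints. Delete its first $(\alpha')^2T$ of energy and apply Lemma~\ref{lem:causal}. This gives an admissible input of the original system within $C\alpha'$ of it in $\mathcal{L}_2$. By continuation in time, the enlarged loops have solutions with $\|w\|<R$, which is all that the proofs use. The worst-case cost changes by at most $C\alpha'$. Condition (C) is unaffected, and (T) persists with $\alpha/2$.

Assumption (A2) was used only to bound $M$ in Lemma~\ref{lem:mult}. That bound, and hence $\Lambda_0$, is now polynomial in $1/\epsilon$, while $\sigma_0$ is unaffected. For a single block, \eqref{eq:small} and monotonicity give
\[
\Big|D^2\Big(\int\lambda|v|^2\Big)[u,u]\Big|\le C\sqrt h\int\lambda|u|^2 .
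\]
This is absorbed by the term $-2\int\lambda|u|^2$ for any $\Lambda_0$, so the bounds on $k$ are unchanged. The Lipschitz constant of $F$ grows only polynomially in $1/\epsilon$. The proof of Theorem~\ref{thm:alg} therefore applies to the enlarged system, and the first paragraph converts its output back.
\end{proof}

\subsection{Lower Bounds}

The next theorem shows that the count can be exponential if there is no final-time condition or if the uncertainty has no memory. The proof hides a small bump, as in the standard oracle bounds for global optimization \cite{ny83}.

\begin{thm}\label{thm:lower}
Consider the $\mathcal{L}_2$ deviation with $m=n_w=1$ and $T=2$. For suitable fixed $L,R,\alpha$, consider either of the following problem classes.
\begin{enumerate}
\item All systems satisfying (A1) and (A2), with uncertainty set $\DD$.
\item All systems satisfying (A1), (A2) and (C), with memoryless uncertainty $|w(t)|\le|v(t)|$.
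\end{enumerate}
Suppose a deterministic method accesses the system only through linearizations and always returns the worst-case cost to within $\epsilon$. For small $\epsilon$, it uses at least $2^{c\epsilon^{-1/4}}$ linearizations on some system in the class.
\end{thm}

\begin{proof}
Let $\psi\ge0$ be smooth, supported in $(0,1)$, with unit integral. Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. Given $N$, set $h:=N^{-2}$. For each $z^\star\in\{\pm h\}^N$, consider the system with $v\equiv1$, $z(0)=0$, and
\[
\dot z_j=N^{-1}\psi(Nt-j+1)\,w\quad(j=1,\dots,N),\qquad
e=h\,\psi(t-1)\,\chi\big(|z-z^\star|^2/h^2\big).
\]
The nominal output is zero, and (A1) and (A2) hold uniformly in $N$. An input with values $\pm1$ reaches $z(1)=z^\star$. The worst-case cost is therefore $h^2\|\psi\|^2$ for either type of uncertainty. It is zero for the reference system with $e\equiv0$.

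The state is constant on $[1,2]$, and the $2^N$ bumps have disjoint supports. Each linearization thus distinguishes at most one of these systems from the reference system. If $2\epsilon<h^2\|\psi\|^2$, a correct method needs $2^N$ linearizations on the reference system. This proves the first case.

For the second case, add to every system the state $\dot z_0=\max(t-1,0)\,w$ with $z_0(0)=0$, and append $z_0$ to $e$. Then (C) holds with $\alpha=1/2$. With memoryless uncertainty the two halves of the horizon decouple. The new output adds the same amount to every worst-case cost, so the argument is unchanged.
\end{proof}

\section{Example}\label{sec:ex}

The two-link arm in \cite{sv23} has state $x=(\theta,\dot\theta)\in\R^4$ and dynamics
\[
\mathsf M(\theta)\ddot\theta+\mathsf N(\theta,\dot\theta)\dot\theta=u+w,\qquad u=\bar u(t)+K(t)(\bar x-x),
\]
where $\mathsf N$ is the Coriolis matrix and
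\[
\mathsf M(\theta)=\begin{bmatrix}0.443+0.18\cos\theta_2&0.105+0.09\cos\theta_2\\0.105+0.09\cos\theta_2&0.105\end{bmatrix}.
\]
The uncertainty acts on the commanded torque $u$. Four structures are studied in \cite{sv23}: one full block, either channel alone, and two diagonal blocks. We verify the assumptions for any Lipschitz $\bar u$ and $K$ and any positive uncertainty levels.

The matrix $\mathsf M$ is uniformly positive definite, and $\dot{\mathsf M}-2\mathsf N$ is skew symmetric. Hence $\mathcal E:=1+|\theta|^2+\dot\theta^\top\mathsf M\dot\theta$ grows at a rate bounded by a multiple of $\mathcal E+|w|^2$. In closed loop, $\|w\|_t^2$ is bounded by a multiple of $\int_0^t\mathcal E$. Gr\"onwall's inequality now gives (A1). Assumption (A2) holds if both entries of $\bar u(0)$ are nonzero. By Corollary~\ref{cor:one}, it is needed only for the two-block structure.

First consider the metric of \cite{sv23}, namely $q=|x-\bar x|^2$ with $r=1$. The vector field $b=(0,\mathsf M^{-1}\eta_i)$ depends only on the angles and has no angle component. Thus $b_xb=0$, and $q_{xx}[b,b]=2|b|^2$ is bounded below. Condition (C) holds. The worst-case tracking error of the nonlinear arm is therefore computable to accuracy $\epsilon$ from quasi-polynomially many linearizations.

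Next consider the largest deviation of a joint rate or joint angle at a given time. These correspond to $q=\pm\dot\theta_j$ with $r=0$ and $r=1$, respectively. The entries of $q_xG$ are, up to sign, entries of $\mathsf M^{-1}$. All of them are bounded away from zero, since $0.105>0.09$. Condition (T) holds at every state, and polynomially many linearizations suffice. If (A2) holds and the uncertainty is small, Corollary~\ref{cor:small} gives each of these bounds exactly from a single convex problem.

\section{Conclusions}

This paper treated the worst-case deviation of a smooth, input-affine system without feedthrough, under causal, time-varying, norm-bounded uncertainty. Conditions at the two ends of the horizon bound the IQC multipliers from above and below. These bounds confine the nonconvexity to a number of directions that does not depend on the state dimension. The result is an exact reduction and a polynomial number of linearizations under (T), and a quasi-polynomial number under (C).

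The constants come from Gr\"onwall estimates and can be very large, and no numerical performance is claimed. It remains open whether a polynomial count is possible under (C). Systems with feedthrough and time-invariant uncertainty are not covered.

\appendix[Lemmas on Variations and Causal Interpolation]

Both lemmas assume only (A1). Let $w\in\B$, and let $x_1$ and $x_2$ be the first and second derivatives of the state in the input direction $u$. With $A:=f_x+G_xw$, they start from zero and satisfy
\begin{equation}\label{eq:vareq}
\dot x_1=Ax_1+Gu,\qquad \dot x_2=Ax_2+(f_{xx}+G_{xx}w)[x_1,x_1]+2G_x[x_1]u .
\end{equation}

\begin{lem}\label{lem:var}
For $t\le t'$, both $|x(t')-x(t)|$ and $|\Phi(t',t)-I|$ are at most $C\sqrt{t'-t}$. With $\xi(t):=\int_0^tu$,
\begin{gather*}
|x_1(t)|\le C\int_0^t|u|,\qquad |x_1(t)|\le C\big(|\xi(t)|+\|\xi\|_t\big),\\
|x_2(t)|\le C\int_0^t\left(|x_1||u|+(1+|w|)|x_1|^2\right).
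\end{gather*}
The two bounds on $x_1$ also hold for the difference of the states generated by $w$ and $w+u\in\B$.
\end{lem}

\begin{proof}
Both $|\dot x|$ and $|A|$ are at most $C(1+|w|)$. The integral of this function over $[t,t']$ is at most $C\sqrt{t'-t}$, which proves the first statement. Variation of constants in \eqref{eq:vareq} gives the first and third bounds.

For the second bound, set $p:=x_1-G\xi$. Then $\dot p=Ap+(AG-\dot G)\xi$, where $\dot G$ is the derivative along the trajectory. We have $|AG-\dot G|\le C(1+|w|)$, so Cauchy--Schwarz gives $|p(t)|\le C\|\xi\|_t$. The last statement follows by integrating along the segment from $w$ to $w+u$.
\end{proof}

The first part of the next lemma is the known interpolation theorem for causal operators \cite{lance69,poolla94}. A construction is included because Theorem~\ref{thm:alg} uses it.

\begin{lem}\label{lem:causal}
\begin{enumerate}
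\item For signals $v,\hat w\in\mathcal{L}_2[0,T]$, there is a linear causal contraction that maps $v$ to $\hat w$ if and only if $\|\hat w\|_t\le\|v\|_t$ for all $t$.
\item Let $w\in\B$ generate $(x,v)$, let $\Delta\in\DD$, and put $\hat w:=\Delta v$. The closed-loop state $x'$ for $\Delta$ satisfies $|x'(t)-x(t)|\le C\int_0^t|\hat w-w|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $P_t$ denote truncation to $[0,t]$. Necessity in the first part follows from $P_t\Delta=P_t\Delta P_t$. For sufficiency, put $a(t):=\|v\|_t^2$ and $b(t):=\|\hat w\|_t^2$. For scalar $\varphi\in\mathcal{L}_2[0,\infty)$ define
\[
(U_v\varphi)(t):=\varphi(a(t))\,v(t),\qquad (U_w\varphi)(t):=\varphi(b(t))\,\hat w(t).
\]
A change of variables shows that both maps are contractions and that $U_v^*v=1_{[0,a(T)]}$. Thus $\Delta:=U_wU_v^*$ is a contraction with $\Delta v=\hat w$. Moreover, $P_tU_w=U_wP_{b(t)}$ and $U_v^*P_t=P_{a(t)}U_v^*$. Since $b\le a$, it follows that $P_t\Delta=P_t\Delta P_t$.

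For the second part, $w'-w=(\hat w-w)+\Delta(v'-v)$. Causality and Lemma~\ref{lem:var} give
\[
|x'(t)-x(t)|\le C\int_0^t|\hat w-w|+C\|x'-x\|_t .
\]
Square this inequality and apply Gr\"onwall's inequality.
\end{proof}

\end{document}
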